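# Beyond the lowest common scale: sharp limits for locally stationary wavelet fields on thin images

Claude

*Autonomous unpublished manuscript*

**Summary.** The estimation theory for locally stationary wavelet fields on an $R\times T$ image, $R\le T$, stops at the lowest common scale $\log_2R$. This article determines how far that limit can be moved when the underlying Daubechies wavelet is known. For Haar wavelets it cannot be moved: in the stationary model on $R=2^J\ge4$ rows, $J$ is the last scale at which all three directions are identifiable, however long the rows are. For every other Daubechies wavelet, three adjacent rows identify a stationary spectrum at all scales and in all directions, and two rows do not.

For these other wavelets we find the minimax pointwise risk, up to constants, at every scale and for all $3\le R\le T$. Here the field is Gaussian. Its spectrum is comparable to $2^{-\beta j}$, with $0<\beta<2N+2$ for $N$ vanishing moments, and is Lipschitz in both directions on the length scale $T$. The reachable scales exceed $\log_2R$ by an explicit fraction of $\log_2(T/R)$. For spectra comparable to that of white noise, this fraction falls from $1/7$ at $N=2$ to $1/11$ for all $N\ge5$.

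*Keywords:* random field; local wavelet spectrum; autocorrelation wavelets; identifiability; minimax lower bound

## 1 Introduction

Eckley, Nason and Treloar (2010) (henceforth ENT) describe image texture by a local wavelet spectrum (LWS), which distributes variance over locations, scales and three directions. Their model extends the time series model of Nason, von Sachs and Kroisandt (2000). Two things are new in the plane: the direction, and the *lowest common scale* $J=\log_2\min(R,T)$ of an $R\times T$ lattice. (We write $T$ for the side that ENT call $S$.) ENT estimate the spectrum at scales $j\le J$, with a bias bound of order $1/\min(R,T)$. Lengthening a thin image improves neither statement.

We ask whether this restriction belongs to the estimator or to the data. The answer depends on the wavelet. Theorem 1 concerns stationary fields. It shows that the lowest common scale is an exact barrier for Haar wavelets, whereas three sufficiently long rows identify any given scale for all other Daubechies wavelets. Theorem 2 gives the statistical price of passing the barrier. It provides matching upper and lower bounds for Gaussian non-Haar fields whose spectra are comparable to a power law and vary equally slowly along and across the image. It covers square images and fine scales as well.

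Section 2 treats identification and Section 3 estimation. Section 4 discusses related work and Section 5 the limits of the results. All proofs are in the technical appendix.

## 2 Locally stationary wavelet fields on thin lattices

### 2.1 Motivation

Each scale carries three unknowns, one for each direction. Long rows allow the scales to be separated from one another. The directions must then be separated using the few lags available across the image. At a coarse scale these lags see only a tiny neighbourhood of the origin of the wavelet's autocorrelation function. For Haar wavelets that function is linear on each side of the origin, so it supplies only two equations. We shall show that every other Daubechies wavelet supplies a third, and measure its strength.

### 2.2 Autocorrelation wavelets

Fix a real Daubechies wavelet with $N$ vanishing moments and any phase, and put $M=2N-1$. The Haar wavelet is $N=1$. Let $\phi_j,\psi_j$ be the discrete father and mother wavelets of ENT. They have unit norm and length $M(2^j-1)+1$. Let $\Phi_j,\Psi_j$ be their autocorrelation sequences, with $\Phi_0(\tau)=\delta_{\tau,0}$.

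Let $\Phi$ be the autocorrelation of the continuous father wavelet. It is continuous and even, the endpoints of its support are $\pm M$, and $\int\Phi=\sum_k\Phi(x-k)=1$. For $j\ge0$ and $\tau\in\mathbb Z$,
$$
\Phi_j(\tau)=\Phi(2^{-j}\tau),\qquad \Phi(2^{-j}x)=\sum_k\Phi_j(k)\Phi(x-k),\qquad \Psi_{j+1}=2\Phi_j-\Phi_{j+1}. \tag{1}
$$
These facts are standard; see Daubechies (1992) and Saito and Beylkin (1993).

Write $(x\otimes y)(\boldsymbol\tau)=x(\tau_1)y(\tau_2)$, where the first coordinate indexes rows. The two-dimensional wavelets are $\psi^h_j=\phi_j\otimes\psi_j$, $\psi^v_j=\psi_j\otimes\phi_j$ and $\psi^d_j=\psi_j\otimes\psi_j$. Their autocorrelations $\Psi^l_j$ factorize in the same way. Translates are written $\psi^l_{j,\mathbf u}(\mathbf r)=\psi^l_j(\mathbf u-\mathbf r)$.

### 2.3 The model

We observe
$$
X_{\mathbf r}=\sum_{l\in\{h,v,d\}}\sum_{j\ge1}\sum_{\mathbf u\in\mathbb Z^2}S^l_j(\mathbf u/T)^{1/2}\,\psi^l_{j,\mathbf u}(\mathbf r)\,\xi^l_{j,\mathbf u} \tag{2}
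$$
on $\mathcal R=\{0,\dots,R-1\}\times\{0,\dots,T-1\}$, where the $\xi^l_{j,\mathbf u}$ are independent standard normal variables. The non-negative functions $S^l_j$ form the LWS. The local covariance is $C(\mathbf z,\boldsymbol\tau)=\sum_{j,l}S^l_j(\mathbf z)\Psi^l_j(\boldsymbol\tau)$.

**Definition 1.** For $\beta>0$, the class $\mathcal S_\beta$ consists of the spectra for which every $2^{\beta j}S^l_j$ maps $\mathbb R^2$ into $[1/2,2]$ and has Lipschitz constant at most 1.

The constant spectrum $4^{-j}$ gives white noise, and $\beta<2$ corresponds to long memory. ENT's summability condition on the Lipschitz constants holds throughout $\mathcal S_\beta$ when $\beta>4$, but we do not need it.

**Remark 1.** ENT rescale the two coordinates by $R$ and $T$ respectively, whereas (2) rescales both by $T$. Our image is thus a strip cut from one of their square images. The conventions agree for square images and for stationary fields. Otherwise ours is more restrictive. Our lower bounds remain valid if faster variation across the strip is allowed, but our upper bounds use the restriction.

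Throughout, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $N$, $\beta$ and fixed auxiliary choices. They never depend on scales, locations, $R$ or $T$.

### 2.4 Uniqueness of the covariance representation on a few rows

Suppose that the spectrum is constant in $\mathbf z$ and summable, so that the field is stationary with covariance $C(\boldsymbol\tau)$. Put $S^l_0=0$. Substituting (1) gives
$$
C(k,\tau)=\sum_{i\ge0}g_i(k)\Phi_i(\tau),\qquad g_i=a_i\Phi_{i-1}+b_i\Phi_i+c_i\Phi_{i+1}, \tag{3}
$$
where
$$
a_i=2(S^v_i-S^d_i),\qquad b_i=4S^d_{i+1}+S^d_i-S^h_i-S^v_i,\qquad c_i=2(S^h_{i+1}-S^d_{i+1}).
$$
The term with $a_0=0$ is omitted. Conversely,
$$
S^d_{i+1}=\tfrac14\big(S^h_i+\tfrac12a_i+b_i\big),\qquad S^h_{i+1}=S^d_{i+1}+\tfrac12c_i,\qquad S^v_{i+1}=S^d_{i+1}+\tfrac12a_{i+1}. \tag{4}
$$

The first proposition separates the scales exactly.

**Proposition 1.** *For every $N\ge1$ there are sequences $\mu_j$, $j\ge-1$, such that*
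$$
\langle\mu_j,\Phi_i\rangle=2^i\,\mathbf 1\{i\le j\}\qquad(i\ge0).
$$
*Each has sum zero, equals 1 for $|\tau|\le M2^{j-1}-M$, and vanishes for $|\tau|\ge5M2^j+M$. Its differences of any fixed order $A\ge0$ are $O(2^{-jA})$.*

By (1), $\langle\mu_{j-1},\Psi_i\rangle=2^j\delta_{i,j}$. Define
$$
\lambda_j=2^{-j}(\mu_j-\mu_{j-1}),
$$
$$
K^h_j=4^{-j}\mu_j\otimes\mu_{j-1},\qquad K^v_j=4^{-j}\mu_{j-1}\otimes\mu_j,\qquad K^d_j=4^{-j}\mu_{j-1}\otimes\mu_{j-1}.
$$
It follows that
$$
\langle\lambda_j,\Phi_i\rangle=\delta_{i,j},\qquad\langle K^l_j,\Psi^{l'}_i\rangle=\delta_{i,j}\delta_{l,l'}. \tag{5}
$$

So $R$ rows determine $g_i(k)$ for $|k|<R$, and it remains to recover $(a_i,b_i,c_i)$. The following function measures the difficulty of doing so.

**Definition 2.** For $\rho\ge1$ let
$$
\Gamma(\rho)=\rho^2\log(2\rho)\quad(N=2),\qquad\Gamma(\rho)=\rho^{\gamma_N}\quad(N\ge3),
$$
where
$$
\gamma_3=\log_2(64/9),\qquad\gamma_4=9-\log_2x_*,\qquad\gamma_N=4\quad(N\ge5),
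$$
and $x_*\approx43.68$ is the largest root of $x^3-28x^2-868x+8000$.

**Proposition 2.** *Let $N\ge2$ and $n\ge1$.*

*(a) If $g=a\Phi_{n-1}+b\Phi_n+c\Phi_{n+1}$, then*
$$
|a|+|b|+|c|\lesssim\Gamma(2^n)\big\{2^{-n}|g(0)|+|g(0)-g(1)|+|g(0)-g(2)|\big\}.
$$

*(b) There is $q_n\in[12/7,4]$ such that $G_n=\Phi_{n-1}-(1+q_n)\Phi_n+q_n\Phi_{n+1}$ vanishes at $0$ and $\pm1$, and $|G_n(k)|\lesssim1/\Gamma(2^n)$ for $|k|\le M$.*

Say that $R$ rows *identify* $S^l_j$ if, among summable stationary spectra, its value is determined by $\{C(k,\tau):|k|<R,\ \tau\in\mathbb Z\}$.

**Theorem 1.** *Consider stationary fields built from a known Daubechies wavelet.*

1. *If $N\ge2$, three rows identify every $S^l_j$. Indeed, $S^l_j$ is a fixed linear combination of the values $C(k,\tau)$ with $k\in\{0,1,2\}$ and $|\tau|\le6M2^j$.*
2. *For every $N\ge1$, two rows identify no $S^l_j$ with $j\ge2$.*
3. *If $N=1$ and $R=2^J\ge4$, the entries identified by $R$ rows are exactly those with $j\le J$, together with $S^h_{J+1}$ and $S^d_{J+1}$.*

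*Proof:* See Appendix A.3. Propositions 1 and 2 are proved in A.1 and A.2.

**Example: Haar moving average fields.** The proof shows that, for Haar wavelets and $j\ge2$,
$$
4\Psi^v_{j-1}+3\Psi^h_j+2\Psi^v_{j+1}+2\Psi^d_{j+1}=6\Psi^v_j+5\Psi^d_j\qquad\text{whenever }|\tau_1|\le2^{j-2}. \tag{6}
$$
The two sides are the covariances of two Gaussian textures that have no active scale–direction pair in common. Yet they have the same distribution on $2^{j-2}+1$ infinitely long rows.

## 3 Estimating the LWS

We now allow the spectrum to vary. Since it decays with scale, we measure error relative to its size.

**Definition 3.** For a pixel $\mathbf r^0\in\mathcal R$, the minimax relative error is
$$
\mathcal E^l_j(R,T)=\inf_{\hat S}\ \sup_{\mathcal S_\beta}\ 2^{\beta j}\Big\{\mathbb E\big|\hat S-S^l_j(\mathbf r^0/T)\big|^2\Big\}^{1/2},
$$
where the infimum is over all estimators based on one realization of (2) on $\mathcal R$.

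**Theorem 2.** *Let $N\ge2$ and $0<\beta<2N+2$. Uniformly over $3\le R\le T$, $j\ge1$, $l\in\{h,v,d\}$ and $\mathbf r^0\in\mathcal R$,*
$$
\mathcal E^l_j(R,T)\asymp\min(1,\varepsilon),
$$
*where*
$$
\varepsilon=\begin{cases}\max\left\{\left(\dfrac{2^j}T\right)^{1/2},\ \left(\dfrac{4^j}{RT}\right)^{1/3}\right\}&\text{if }2^j\le R,\\[3ex]
\left\{\dfrac{2^j}T\left(\dfrac{2^j}R\right)^{2\beta-2}\Gamma\!\left(\dfrac{2^j}R\right)^2\right\}^{1/3}&\text{if }2^j>R.\end{cases} \tag{7}
$$

*Proof:* See Appendices A.4–A.6.

The two expressions in (7) have the same order when $2^j\asymp R$. On a square image the rate is $\min\{1,(2^j/T)^{1/2}\}$, and about $(2^jT)^{1/2}$ rows already attain it. With only three rows, any fixed scale and direction can be estimated at rate $T^{-1/3}$. Rearranging the second expression gives the replacement for the lowest common scale.

**Corollary 1.** *Under the assumptions of Theorem 2, consider any sequence of triples $(R,T,j)$ with $\rho=2^j/R\ge1$. Then $\mathcal E^l_j(R,T)\to0$ if and only if*
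$$
\rho^{2\beta-1}\Gamma(\rho)^2=o(T/R).
$$
*For $N\ge3$ this is the condition*
$$
\log_2R+\frac{\log_2(T/R)}{2\beta+2\gamma_N-1}-j\longrightarrow\infty .
$$

Table 1 shows the resulting fractions. Among the non-Haar wavelets the roughest reaches furthest.

*Table 1: Fraction of $\log_2(T/R)$ by which the lowest common scale can be exceeded when $\beta=2$. For $N=2$ there is a further correction of order $\log\log(T/R)$.*

| $N$ | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|
| Power in $\Gamma$ | 2 | 2.830 | 3.551 | 4 |
| Fraction | $1/7$ | $1/8.66$ | $1/10.10$ | $1/11$ |

The estimator attaining (7) is a quadratic form in the data. At fine scales it applies $K^l_j$ to a local sample covariance. At coarse scales it applies $\lambda_i$ along the rows, solves the three equations of Proposition 2(a), and runs the recursion (4). It does not use ENT's inner product matrix, so nothing here depends on their conjecture about its eigenvalues.

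## 4 Related approaches

The closest work is ENT, whose uniqueness theorem uses the covariance on the whole of $\mathbb Z^2$ and whose estimation theory stops at $J$. Nelson *et al.* (2018) carry that approach over to dual-tree complex wavelets. For time series, Van Bellegem and von Sachs (2008) give pointwise upper bounds for an adaptively averaged corrected Haar periodogram. Neumann and von Sachs (1997) study near-minimax estimation of time-varying Fourier spectra. We know of no published result on directional spectra beyond the lowest common scale, nor of a published minimax lower bound for the LWS.

Several of our tools are classical. The function $\Phi$ is the interpolating function of Deslauriers and Dubuc (1989), and the logarithmic behaviour at $N=2$ goes back to Dubuc (1986). Local dual functionals, of which Proposition 1 is an instance, are familiar from spline theory (de Boor and Fix, 1973). The transfer operator in Appendix A.2 is that of Conze and Raugi (1990). Eirola (1992) and Villemoes (1992) used such operators to compute Sobolev exponents, and $\gamma_3,\gamma_4$ are twice the values they found. What we need in addition is a determinant inequality, (10) below, that holds at every scale and for every $N\ge3$.

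## 5 Conclusions and further work

For stationary Haar fields, the lowest common scale is the last scale at which the full directional spectrum is identified. For the other Daubechies wavelets it is no barrier to identification, and over $\mathcal S_\beta$ the statistical limit is given by Corollary 1.

Passing the lowest common scale is an extrapolation, and it relies on the wavelet being correctly specified. We have not tried to optimize constants, and our bandwidth depends on $\beta$. We leave open the minimax rates for Haar fields, for $\beta\ge2N+2$, and for spectra that vary faster across the strip than along it.

## Technical appendix

Frequency integrals are over $[-\pi,\pi]$ or its square, viewed as a torus, and $|\omega|$ is the distance to the origin. The squared gain of the Daubechies filter is
$$
\Lambda(\omega)=\cos^{2N}(\omega/2)\sum_{k<N}\binom{N-1+k}k\sin^{2k}(\omega/2)=\frac{1+Q(\cos\omega)}2,
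$$
where
$$
Q(c)=c\sum_{k<N}\binom{2k}k\Big(\frac{1-c^2}4\Big)^k .
$$
As functions of $c=\cos\omega$, both forms increase from 0 to 1 with derivative proportional to $(1-c^2)^{N-1}$. We have $\Lambda(\omega)+\Lambda(\omega+\pi)=1$ and $\hat\Phi_j=2^jP_j$, where $P_j(\omega)=\prod_{k=0}^{j-1}\Lambda(2^k\omega)$.

### A.1 Proof of Proposition 1

Let $\mathcal V$ be the space of all locally finite sums $v(x)=\sum_kv_k\Phi(x/2-k)$. By (1) it contains $\Phi(2^{-i}x)$ for every $i\ge1$. It also contains the constants. Put $U=\{M/2<|x|<5M\}$.

*Claim: if $v\in\mathcal V$ and $c\Phi+v=0$ on $U$, then $c=0$ and $v=0$ on $(-5M,5M)$.*

Since $\Phi$ vanishes at non-zero integers, $v_k=v(2k)=0$ whenever $2k\in U$. Write $v=v'+v''$, where $v'$ collects the terms with $|2k|\le M/2$ and $v''$ those with $|2k|\ge5M$. Now $c\Phi+v'$ vanishes for $|x|\ge5M/2$, and $v''$ vanishes for $|x|\le3M$. Hence each vanishes on $U$. So $v''=0$ on $(-5M,5M)$, and $c\Phi+v'=0$ for $|x|>M/2$.

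If $v'\ne0$, its last non-zero term makes its support end at a point $2k+2M\ge3M/2$. This lies beyond the support of $\Phi$, a contradiction. Thus $v'=0$, and then $c=0$. The claim follows.

Choose $\mu'\in C_c^\infty(-5M,5M)$ equal to 1 on $[-M/2,M/2]$. The restrictions of the functions $c\Phi+v$ to $U$ form a finite-dimensional space. By the claim, $c-\int\mu'(c\Phi+v)$ is a well-defined linear functional on that space. It is therefore represented by some $\mu''\in C_c^\infty(U)$.

The function $\mu=\mu'+\mu''$ annihilates $\mathcal V$, has $\int\mu\Phi=1$, and equals 1 on $[-M/2,M/2]$. Consequently
$$
\int\mu(2^ix)\Phi(x)\,dx=\mathbf 1\{i\le0\}\qquad(i\in\mathbb Z).
$$
Set $\mu_j(\tau)=\int\mu(2^{-j}x)\Phi(x-\tau)\,dx$. By (1),
$$
\langle\mu_j,\Phi_i\rangle=\int\mu(2^{-j}x)\Phi(2^{-i}x)\,dx=2^i\mathbf 1\{i\le j\}.
$$
Also $\sum_\tau\mu_j(\tau)=2^j\int\mu=0$. The other assertions follow from $\mu_j(\tau)=\int\mu\{2^{-j}(x+\tau)\}\Phi(x)\,dx$. ∎

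### A.2 Proof of Proposition 2

**Step 1: moment recursions.** Let $\omega_n$ have density $\hat\Phi_n/2\pi$, and let $Y_n=\sin^2(\omega_n/2)$. Then $\Phi_n(k)=\mathbb E\cos k\omega_n$. Since $\hat\Phi_{n+1}(\omega)=2\Lambda(\omega)\hat\Phi_n(2\omega)$, we have $\mathbb EF(Y_{n+1})=\mathbb E\,\mathcal TF(Y_n)$, where
$$
\mathcal TF(y)=\frac{1+Q(c)}2F\Big(\frac{1-c}2\Big)+\frac{1-Q(c)}2F\Big(\frac{1+c}2\Big),\qquad c=\sqrt{1-y}.
$$
Let $h_k$ be the image of $y^k$ under $\mathcal T$. The points $(1\pm c)/2$ solve $x^2-x+y/4=0$, so
$$
h_0=1,\qquad h_1=\{1-cQ(c)\}/2,\qquad h_{k+2}=h_{k+1}-yh_k/4. \tag{8}
$$
For $N=2$ this gives $h_2=y^2/4$. For $N\ge3$, the polynomial $h_2-y^2/16$ has only terms of degree at least 3. Its coefficients are non-negative, because $\binom{2k}k4^{-k}$ decreases, and they sum to $3/16$. In all cases $y^2/16\le h_2\le y^2/4$ on $[0,1]$.

Put
$$
V_n=1-\Phi(2^{-n}),\qquad d_n=V_{n-1}-V_n,\qquad w_n=4V_n-V_{n-1}=8\,\mathbb EY_n^2 .
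$$
Then $V_{-1}=V_0=1$, $d_0=0$, $w_0=3$ and $w_n/16\le w_{n+1}\le w_n/4$. Hence
$$
V_n\le(1+3n/4)4^{-n}, \tag{9}
$$
with equality for $N=2$.

For $n\ge1$ let $e_n=w_{n-1}-w_n=4d_n-d_{n-1}$. As $e_n>0$, induction gives $d_n>d_{n-1}/4\ge0$. Also $e_{n+1}\le w_n\le e_n/3\le4d_n/3$, so $d_{n+1}\le7d_n/12$. Thus $q_n:=d_n/d_{n+1}$ lies in $[12/7,4]$.

**Step 2: a determinant inequality.** Let
$$
\Delta_n=d_n^2-d_{n-1}d_{n+1}=e_nd_{n+1}-e_{n+1}d_n .
$$
For $N=2$ we have $d_n=\frac94n4^{-n}$, and so $\Delta_n/d_n=\frac94\,4^{-n}/n\asymp1/\Gamma(2^n)$.

Let $N\ge3$. By (8), $h_3\le h_2-y^2/16\le\frac34h_2$, so $\mathbb EY_n^3\le\frac34\mathbb EY_n^2$ for $n\ge1$. Since $h_2\le(y^2+3y^3)/16$, we obtain $w_n\le\frac{13}{64}w_{n-1}$ for $n\ge2$. Therefore $e_n\ge\frac{51}{13}w_n$, while $e_{n+1}\le\frac{15}{16}w_n$. Using $d_{n+1}\ge d_n/4$,
$$
\Delta_n\ge\Big(\frac{51}{52}-\frac{15}{16}\Big)d_nw_n=\frac9{208}\,d_nw_n\qquad(n\ge2). \tag{10}
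$$
Finally, $\Delta_1=d_1^2>0$.

**Step 3: $w_n\asymp2^{-\gamma_Nn}$ for $N\ge3$.** All the polynomials below come from (8).

*The case $N=3$.* Here
$$
h_2=\frac{y^2+3y^3}{16},\qquad h_3=\frac{11y^3-3y^4}{64},\qquad h_4=\frac{10y^3-6y^4}{64}.
$$
On the span of $y^3,y^4$ the eigenvalues of $\mathcal T$ are $9/64$ and $-1/16$. Since $\mathbb EY_n^3$ is always positive, it has order $(9/64)^n$. As $9/64>1/16$, so does $\mathbb EY_n^2$.

*The case $N=4$.* Here $h_2=y^2/16+O(y^3)$, $h_3=y^3/64+O(y^4)$ and
$$
512\begin{pmatrix}h_4\\h_5\\h_6\end{pmatrix}=\begin{pmatrix}72&-40&0\\70&-59&5\\70&-77&15\end{pmatrix}\begin{pmatrix}y^4\\y^5\\y^6\end{pmatrix}.
$$
The characteristic polynomial of this matrix is the cubic of Definition 2. Its roots lie in $(43,44)$, $(7,8)$ and $(-24,-23)$, so it is irreducible over $\mathbb Q$.

The positive rational sequence $512^n\mathbb EY_n^4$ is a combination of the $n$th powers of these roots. The three coefficients are algebraic conjugates, so none is zero. Hence $\mathbb EY_n^4\asymp(x_*/512)^n$. As $x_*/512>1/16$, the third and second moments have the same order.

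*The case $N\ge5$.* Take $F(y)=5y^5-3y^6$. For $N=5$,
$$
4096\,h_5=508y^5-415y^6+35y^7,\qquad4096\,h_6=504y^5-545y^6+105y^7,
$$
so that
$$
F/16-\mathcal TF=y^5(63-82y+35y^2)/1024 .
$$
The quadratic has no real root. Hence $\mathcal TF\le\varrho F$ for some $\varrho\in(1/64,1/16)$. This inequality persists for $N>5$, since $F$ increases on $[0,1]$ and $Q(c)$ increases with $N$. Thus $\mathbb EY_n^5\lesssim\varrho^n$.

Next, $1-Q(c)=O(y^N)$ and $(1-c)/2=y/4+O(y^2)$. So $h_k=4^{-k}y^k+O(y^{k+1})$ for $k\le4$. We obtain in turn $\mathbb EY_n^4\lesssim\varrho^n$, $\mathbb EY_n^3\lesssim\varrho^n$ and $\mathbb EY_n^2\lesssim16^{-n}$. The reverse bound is in Step 1.

**Step 4: conclusion.** We now know that $\Delta_n/d_n\gtrsim1/\Gamma(2^n)$ for all $N\ge2$ and $n\ge1$. For $g$ as in (a),
$$
\begin{aligned}
g(0)-g(1)-V_n\,g(0)&=a\,d_n-c\,d_{n+1},\\
g(0)-g(2)-V_{n-1}\,g(0)&=a\,d_{n-1}-c\,d_n .
\end{aligned}
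$$
This system has determinant $-\Delta_n$ and entries $O(d_n)$. Solve it, and use $b=g(0)-a-c$, $V_{n-1}\lesssim2^{-n}$ and $\Gamma(2^n)\gtrsim4^n$. This proves (a).

For (b), put
$$
\ell(F)=\mathbb EF(Y_{n-1})-(1+q_n)\mathbb EF(Y_n)+q_n\mathbb EF(Y_{n+1}).
$$
Since $V_n=2\mathbb EY_n$, we have $\ell(1)=\ell(y)=0$. Now $\cos k\omega$ is a polynomial of degree $|k|$ in $\sin^2(\omega/2)$. So $G_n(0)=G_n(\pm1)=0$, and it suffices to bound $\ell(y^k)$ for $2\le k\le M$.

For $N\ge3$ these numbers are $O(w_{n-1})$, as required. For $N=2$ we have $M=3$ and $8\ell(y^2)=G_n(2)=\Delta_n/d_{n+1}\asymp1/\Gamma(2^n)$. Moreover $h_3=(3y^2-y^3)/16$, so $y^3-3y^2/5$ is an eigenfunction of $\mathcal T$ with eigenvalue $-1/16$. Hence $\ell(y^3)=\frac35\ell(y^2)+O(16^{-n})$. ∎

### A.3 Proof of Theorem 1

By (3) and (5), $g_i(k)=\sum_\tau\lambda_i(\tau)C(k,\tau)$. The values $g_0(0),g_0(1)$ determine $b_0,c_0$, because $\Phi_1(1)>0$. For $N\ge2$ and $i\ge1$, Proposition 2(a) shows that $g_i(0),g_i(1),g_i(2)$ determine $(a_i,b_i,c_i)$ linearly. Part 1 follows from (4).

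For Haar wavelets $\Phi_i(k)=(1-2^{-i}|k|)_+$. The values of $g_i$ at $0$, $2^{i-1}$ and $2^{i-1}+1$ then determine $(a_i,b_i,c_i)$: the last two give $b_i,c_i$, and the first gives $a_i$. These lags are available when $i\le J$. So (4) identifies all the entries listed in part 3.

For the negative assertions, let $j\ge2$, $q,q'>1/2$ and $t=(2q-1)/(2q'-1)$. Define
$$
H=\Phi_{j-2}-(1+q)\Phi_{j-1}+q\Phi_j,\qquad H'=\Phi_{j-1}-(1+q')\Phi_j+q'\Phi_{j+1}.
$$
By (1),
$$
8H\otimes\Phi_{j-1}=4\Psi^v_{j-1}+(2q-1)(\Psi^h_j+\Phi_j\otimes\Phi_j)-(2q+1)(\Psi^v_j+\Psi^d_j).
$$
The same identity holds for $H'$, one scale higher. Using $4\Phi_j\otimes\Phi_j=\Phi_{j+1}\otimes\Phi_{j+1}+\sum_l\Psi^l_{j+1}$, we obtain
$$
\begin{aligned}
D&:=8H\otimes\Phi_{j-1}-2tH'\otimes\Phi_j\\
&\phantom{:}=4\Psi^v_{j-1}+(2q-1)\Psi^h_j-(2q+1+t)\Psi^v_j-(2q+1)\Psi^d_j+tq'(\Psi^v_{j+1}+\Psi^d_{j+1}).
\end{aligned} \tag{11}
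$$
The positive and negative coefficients in (11) define two spectra. They differ in every direction at scale $j$, and in direction $v$ at scale $j-1$. Their covariances agree wherever $H(\tau_1)=H'(\tau_1)=0$.

For $N\ge2$, take $q=q_{j-1}$ and $q'=q_j$, which gives agreement for $|\tau_1|\le1$. For Haar, take $q=q'=2$, which gives (6). This proves part 2, and taking $j\ge J+2$ in (6) completes part 3. ∎

### A.4 Two lemmas

From now on $N\ge2$ and $0<\beta<2N+2$. Call a sequence $x$ on $\mathbb Z$ or $\mathbb Z^2$ *regular at scale $j$* if $\|x\|_2\lesssim1$ and, for every fixed $\alpha\in(0,1)$,
$$
\|x(\cdot+\tau)-x\|_2\lesssim(2^{-j}|\tau|)^\alpha .
$$

**Lemma 1.** *The sequences $\phi_j$, $\psi_j$ and $\psi^l_j$ are regular at scale $j$. Any sequence regular at scale $j$ satisfies $\int|\hat x|^2(1+2^j|\omega|)^s\,d\omega\lesssim1$ for each fixed $s<2$.*

*Proof.* For $\phi_j$ or $\psi_j$ and $\tau=2^k$ with $k<j$, the squared norm of the difference is at most $4V_{j-1-k}$, by (1). Apply (9) and expand a general $\tau$ in binary. Tensor products inherit the bound.

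For $0<s<2$ we have, in each coordinate, $|\omega|^s\lesssim\sum_{k\ge0}2^{-ks}\sin^2(2^{k-1}\omega)$. Taking $2\alpha>s$ gives
$$
\int|\hat x|^2|\omega|^s\lesssim\sum_k2^{-ks}\min(1,4^{\alpha(k-j)})\lesssim2^{-js}.\qquad∎
$$

**Lemma 2.** *The spectral density $f=\sum_{j,l}2^{-\beta j}\hat\Psi^l_j$ satisfies $f(\boldsymbol\omega)\asymp|\boldsymbol\omega|^{\beta-2}$ for $\boldsymbol\omega\ne\mathbf0$. Also,*
$$
P_j(\omega)\lesssim(1+2^j|\omega|)^{-2}. \tag{12}
$$

*Proof.* For (12) we use the usual argument (Daubechies, 1992, Section 7.1). Suppose $2^j|\omega|\ge1$. The cosine factors in $P_j$ have product $O\{(2^j|\omega|)^{-2N}\}$. Of the remaining factors, those with $2^k|\omega|\le1$ have bounded product. There are at most $1+\log_2(2^j|\omega|)$ others, each at most $\binom{2N-1}N\le4^{N-1}$. This proves (12).

With $\Pi_j=P_j\otimes P_j$ we have $f=\sum_j2^{(2-\beta)j}(\Pi_{j-1}-\Pi_j)$, and
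$$
0\le\Pi_{j-1}-\Pi_j\lesssim\min\{(2^j|\boldsymbol\omega|)^{2N},(2^j|\boldsymbol\omega|)^{-2}\}.
$$
Summing gives the upper bound, because $0<\beta<2N+2$.

For the lower bound choose $j$ with $\pi/2<2^{j-1}|\boldsymbol\omega|_\infty\le\pi$. Then $\Pi_j\le\Pi_{j-1}/2$ and $\Pi_{j-1}\ge\prod_{n\ge1}\Lambda(2^{-n}\pi)^2>0$. ∎

### A.5 Proof of Theorem 2: upper bound

The estimator 0 has relative error at most 2, so we may assume that $\varepsilon$ is below a small constant. Put $B=\varepsilon T$. Then $B\ge2^j$, by (7). Let $m$ be the largest positive integer with $30M2^m\le R$, and let $m=0$ if there is none. Thus $2^m\asymp R$.

Fix a non-negative $\theta\in C_c^\infty(-1,1)$ with $\theta\ge1$ on $[-1/2,1/2]$. For $L\ge1$ let $\theta_L(\tau)$ be proportional to $\theta(\tau/L)$, with sum 1. Our building blocks are the statistics
$$
Z[X;K,L]=\sum_{\mathbf r}(\theta_L\otimes\theta_B)(\mathbf r-\mathbf r^*)\,X_{\mathbf r}\sum_{\boldsymbol\tau}K(\boldsymbol\tau)X_{\mathbf r+\boldsymbol\tau}.
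$$
Those used below involve $O(B)$ columns. They involve at most $28M2^m$ rows if $m\ge1$, and three rows if $m=0$. In both cases the number of rows is also $O(B)$. We can therefore choose $\mathbf r^*$ within $O(B)$ of $\mathbf r^0$ so that only observed pixels occur.

**A smoothed point evaluation.** Evaluation at 0 is a linear functional on the finite-dimensional span of the functions $\Phi(x-k)$ restricted to $(-1,1)$. So there is $\nu\in C_c^\infty(-1,1)$ with $\int\nu(x)\Phi(x-k)\,dx=\delta_{k,0}$. Set
$$
\nu_m(\tau)=2^{-m}\int\nu(2^{-m}x)\Phi(x-\tau)\,dx .
$$
Then $\nu_0(\tau)=\delta_{\tau,0}$. Applying (1) twice gives
$$
\sum_\tau\nu_m(\tau)\Phi_n(\tau+k2^m)=\Phi_n(k2^m)\qquad(n\ge m,\ k\in\mathbb Z). \tag{13}
$$

**Freezing the spectrum.** Suppose either that $K=K^l_i$ and $\mathbf r'=\mathbf r$, or that $K=\nu_m\otimes\lambda_i$ with $i\ge m$ and $r_2'=r_2$. Suppose also that $|\mathbf r'-\mathbf r|+|T\mathbf z-\mathbf r|\lesssim2^i$. We claim that
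$$
\mathbb E\Big\{X_{\mathbf r}\sum_{\boldsymbol\tau}K(\boldsymbol\tau)X_{\mathbf r'+\boldsymbol\tau}\Big\}=\sum_{\boldsymbol\tau}K(\boldsymbol\tau)C(\mathbf z,\mathbf r'-\mathbf r+\boldsymbol\tau)+O(2^{(1-\beta)i}/T). \tag{14}
$$
The error is $\sum_{n,l',\mathbf u}\{S^{l'}_n(\mathbf u/T)-S^{l'}_n(\mathbf z)\}\zeta^{l'}_{n,\mathbf u}$, where
$$
\zeta^{l'}_{n,\mathbf u}=\psi^{l'}_{n,\mathbf u}(\mathbf r)\sum_{\boldsymbol\tau}K(\boldsymbol\tau)\psi^{l'}_{n,\mathbf u}(\mathbf r'+\boldsymbol\tau).
$$
For $n\le i-2$, two points in the support of one wavelet differ by at most $M2^{i-2}-M$ in each coordinate. At such lags $\lambda_i$ is zero and $K^l_i$ is constant. Wavelets sum to zero, so $\zeta^{l'}_{n,\mathbf u}=0$ in both cases.

For $n\ge i-1$, the difference of spectra is $O(2^{(1-\beta)n}/T)$ wherever $\zeta^{l'}_{n,\mathbf u}\ne0$. The kernel $K$ has sum zero, bounded $\ell^1$ norm and support of radius $O(2^i)$. Lemma 1 and the Cauchy–Schwarz inequality give $\sum_{\mathbf u}|\zeta^{l'}_{n,\mathbf u}|\lesssim2^{\alpha(i-n)}$. Summing over $n$ with $\alpha>1-\beta$ proves (14).

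**Variances.** For a centred Gaussian vector with covariance $\Sigma$, the quadratic form with matrix $E$ has variance at most $2\operatorname{tr}(E\Sigma E^{\mathsf T}\Sigma)$. This bound is increasing in $\Sigma$. Over $\mathcal S_\beta$, the covariance of $X$ is at most twice that of the stationary field with density $f$. Hence
$$
\operatorname{Var}Z[X;K,L]\lesssim\iint\big|\widehat{\theta_L\otimes\theta_B}(\boldsymbol\omega-\boldsymbol\omega')\big|^2|\hat K(\boldsymbol\omega')|^2f(\boldsymbol\omega)f(\boldsymbol\omega'). \tag{15}
$$
Let $\Omega(x)=|x|^{-\sigma}+|x|^\beta$, where $\sigma=\max(1/2,1-\beta/2)<1$. By Lemma 2, for every $i\ge0$,
$$
f(\boldsymbol\omega)\lesssim2^{(2-\beta)i}\,\Omega(2^i\omega_1)\,\Omega(2^i\omega_2). \tag{16}
$$
Summation by parts gives $|\hat\theta_L|\lesssim(1+L|\omega|)^{-A}$ and $|\hat\nu_m|\lesssim(1+2^m|\omega|)^{-A}$ for every fixed $A$. If $x$ is one of $2^{-i}\mu_i$, $2^{-i}\mu_{i-1}$ and $\lambda_i$, Proposition 1 gives $|\hat x|\lesssim\min\{2^i|\omega|,(2^i|\omega|)^{-A}\}$.

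For $L\ge2^i$ we have
$$
\int|\hat\theta_L(\omega-\omega')|^2\,\Omega(2^i\omega)\,d\omega\lesssim L^{-1}\Omega(2^i\omega').
$$
For the singular term of $\Omega$, split the integral at $|\omega|=|\omega'|/2$ and use $|\hat\theta_L|^2\lesssim(L|\omega'|)^{-1}$ on the inner part. For the other term, use $2^i|\omega|\le2^i|\omega'|+L|\omega-\omega'|$. It follows that, for $x$ as above,
$$
\iint|\hat\theta_L(\omega-\omega')|^2|\hat x(\omega')|^2\,\Omega(2^i\omega)\,\Omega(2^i\omega')\lesssim(L2^i)^{-1}. \tag{17}
$$

**Fine scales: $m\ge1$ and $j\le m+1$.** Take $\hat S^l_j=Z[X;K^l_j,\min(B,2^{m+1})]$. By (5), (14) and the Lipschitz condition, its relative bias is $O(B/T)=O(\varepsilon)$. By (15)–(17), its relative variance is at most a constant times
$$
\frac{4^j}{B\min(B,R)}\le\varepsilon^2 .
$$
The last inequality is exactly what the first line of (7) ensures.

**Coarse scales: all other cases.** Put $\rho=2^{j-m}$, so that
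$$
\varepsilon^3\asymp(2^j/T)\,\rho^{2\beta-2}\,\Gamma(\rho)^2. \tag{18}
$$
Let $X^{(0)}=X$, and let $X^{(k)}_{\mathbf r}=(X_{\mathbf r}-X_{\mathbf r+(k2^m,0)})/\sqrt2$ for $k=1,2$. Define
$$
Z_{i,k}=Z[X^{(k)};\nu_m\otimes\lambda_i,2^m]
$$
for $m<i\le j$, and also for $i=0$ if $m=0$. For a stationary field, (3), (5) and (13) give
$$
\mathbb EZ_{i,0}=g_i(0),\qquad\mathbb EZ_{i,k}=g_i(0)-g_i(k2^m)\quad(k=1,2).
$$
Since $\Phi_i(k2^m)=\Phi_{i-m}(k)$, Proposition 2(a) with $n=i-m$ lets us solve these equations for estimates $\hat a_i,\hat b_i,\hat c_i$. The coefficient of $Z_{i,0}$ in each estimate is $O\{2^{m-i}\Gamma(2^{i-m})\}$. The coefficients of $Z_{i,1}$ and $Z_{i,2}$ are $O\{\Gamma(2^{i-m})\}$.

Now run (4) up to scale $j$. If $m\ge1$, start from the fine-scale estimator $\hat S^h_{m+1}$ with the present $B$. If $m=0$, start from $S^h_0=a_0=0$, with $\hat b_0,\hat c_0$ obtained from $Z_{0,0},Z_{0,1}$. The resulting $\hat S^l_j$ is unbiased for stationary fields. The estimates at level $i$ enter it with weights $O(4^{i-j})$.

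*Bias.* The estimator is an average over columns $r_2$, with weights $\theta_B(r_2-r_2^*)$, of statistics that are each unbiased under stationarity. Apply (14) to each of them with $\mathbf z=(r_1^*,r_2)/T$. The relative bias is at most a constant times
$$
\frac BT+\frac{2^j}T\sum_{i=m}^j2^{(\beta-3)(j-i)}\Gamma(2^{i-m})\lesssim\varepsilon+\frac{2^j}T\rho^\beta\Gamma(\rho)\lesssim\varepsilon+\varepsilon^3 .
$$
The last step uses (18) and $\Gamma(\rho)\gtrsim\rho^2$.

*Variance.* Formula (15) holds for $X^{(k)}$ with $f$ replaced by $f_k$. Here $f_0=f$ and, for $k=1,2$,
$$
f_k=2\sin^2(k2^{m-1}\omega_1)f\lesssim2^{(2-\beta)m}(1+2^m|\omega_1|)^\beta(1+2^m|\omega_2|)^\beta .
$$
The factors belonging to the first coordinate satisfy
$$
|\hat\theta_{2^m}(\omega_1-\omega_1')\hat\nu_m(\omega_1')|^2\lesssim(1+2^m|\omega_1|)^{-A}(1+2^m|\omega_1'|)^{-A}.
$$
For large $A$ and $k=1,2$,
$$
\int(1+2^m|\omega_1|)^{-A}f_k\,d\omega_1\lesssim2^{(1-\beta)m}\,\Omega(2^i\omega_2).
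$$
For $k=0$, (16) at scale $m$ gives the same bound multiplied by $2^{i-m}$.

By (17), $Z_{i,1}$ and $Z_{i,2}$ therefore have standard deviation $O\{2^{(1-\beta)m}(B2^i)^{-1/2}\}$. For $Z_{i,0}$ there is an extra factor $2^{i-m}$, which its smaller coefficient cancels. The starting estimator has standard deviation $O\{2^{(1-\beta)m}(B2^m)^{-1/2}\}$. Hence
$$
2^{\beta j}\operatorname{sd}(\hat S^l_j)\lesssim2^{\beta j}\sum_{i=m}^j4^{i-j}\,\Gamma(2^{i-m})\,\frac{2^{(1-\beta)m}}{(B2^i)^{1/2}}\lesssim\rho^{\beta-1}\Gamma(\rho)\Big(\frac{2^j}B\Big)^{1/2}\asymp\varepsilon .\qquad∎
$$

### A.6 Proof of Theorem 2: lower bound

**Reduction to two spectra.** Put
$$
\varepsilon'=\min(1,\varepsilon),\qquad B=\max(\varepsilon'T,2^j),\qquad\kappa=c\,\varepsilon',
$$
where $c$ is a small constant. In this section $m=\lceil\log_2R\rceil$. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and let $\chi_k(s)=\chi\{(s-r^0_k)/B\}$ for $k=1,2$.

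We compare the constant spectrum $2^{-\beta i}$ with alternatives of the form
$$
S^{l'}_i(\mathbf z)=2^{-\beta i}+\kappa\,2^{-\beta j}\,p^{l'}_i\,g(T\mathbf z). \tag{19}
$$
Here $g(\mathbf u)$ is $\chi_1(u_1)\chi_2(u_2)$ or $\chi_2(u_2)$. The coefficients $p^{l'}_i$ are bounded, vanish for $|i-j|>1$, and satisfy $|p^l_j|\ge1$. Since $\kappa\le c$ and $\kappa T/B\le c$, both spectra belong to $\mathcal S_\beta$ when $c$ is small. Their values at the target differ by at least $\kappa2^{-\beta j}$.

Let $\Sigma_0,\Sigma_1$ be the two covariance matrices on $\mathcal R$. For vectors and matrices restricted to $\mathcal R$, define
$$
\|x\|_*=\|\Sigma_0^{-1/2}x\|_2,\qquad\|E\|_*=\|\Sigma_0^{-1/2}E\,\Sigma_0^{-1/2}\|_F,
$$
where $\|\cdot\|_F$ is the Frobenius norm. As $\Sigma_1\ge\Sigma_0/2$, the Kullback–Leibler divergence of the alternative from the null is at most $\|\Sigma_1-\Sigma_0\|_*^2$.

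When this divergence is at most 1, every estimator has root mean squared error at least a universal multiple of the separation under one of the two laws (Tsybakov, 2009, Section 2.2 and Theorem 2.2). So it suffices to prove
$$
\|\Sigma_1-\Sigma_0\|_*\lesssim c. \tag{20}
$$

**Two bounds for the norms.** If $x$ and $E$ are extended in any finitely supported way to $\mathbb Z^2$ and $\mathbb Z^2\times\mathbb Z^2$, then
$$
\|x\|_*^2\lesssim\int\frac{|\hat x|^2}f,\qquad\|E\|_*^2\lesssim\iint\frac{|\hat E(\boldsymbol\omega,\boldsymbol\omega')|^2}{f(\boldsymbol\omega)f(\boldsymbol\omega')}. \tag{21}
$$
Here $\hat E=\sum E(\mathbf r,\mathbf r')e^{-\mathrm i\boldsymbol\omega\cdot\mathbf r+\mathrm i\boldsymbol\omega'\cdot\mathbf r'}$. To see (21), note that the squared dual norms, on arrays supported in $\mathcal R$, are multiples of $\int|\hat x|^2f$ and $\iint|\hat E|^2f(\boldsymbol\omega)f(\boldsymbol\omega')$. Then apply Parseval's identity and Cauchy–Schwarz.

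Next, if $x$ is supported on $R$ rows, Cauchy–Schwarz across the rows shows that $\{|\omega_1|\le1/R\}$ carries at most a fraction $1/\pi$ of $\int|\hat x|^2$. For $\beta\ge2$, Lemma 2 then gives $\Sigma_0\gtrsim R^{2-\beta}I$. Hence
$$
\|x\|_*^2\lesssim R^{\beta-2}\|x\|_2^2,\qquad\|E\|_*\lesssim R^{\beta-2}\|E\|_F\qquad(\beta\ge2). \tag{22}
$$

**Fine scales: $j\le m+1$.** Here $\varepsilon$ has the order of the first line of (7). In (19) take $p^l_j=1$, all other coefficients zero, and $g=\chi_1\otimes\chi_2$.

Let $g^\circ$ be $g$ restricted to those $\mathbf u$ whose wavelets meet $\mathcal R$. Since $2^j<4R$, we have $\|g^\circ\|_2^2\lesssim B\min(B,R)$. With $F=\hat\Psi^l_j/f$, (21) and Young's inequality give
$$
\|\Sigma_1-\Sigma_0\|_*^2\lesssim\kappa^24^{-\beta j}\iint|\hat g^\circ(\boldsymbol\omega-\boldsymbol\omega')|^2F(\boldsymbol\omega)F(\boldsymbol\omega')\lesssim\kappa^24^{-\beta j}\|g^\circ\|_2^2\int F^2 .
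$$
By the definition of $f$, we have $F\le2^{\beta j}$. Also $\int F\lesssim2^{(\beta-2)j}$. For $\beta<2$ this follows from Lemmas 1 and 2. For $\beta\ge2$, use $F\le2^{\beta j}$ on $|\boldsymbol\omega|\le2^{-j}$ and $1/f\lesssim2^{(\beta-2)j}$ elsewhere. Thus
$$
\|\Sigma_1-\Sigma_0\|_*^2\lesssim\kappa^2B\min(B,R)/4^j .
$$
This is $O(c^2)$, directly if $B=2^j$ and by (7) if $B=\varepsilon'T$.

**Coarse scales: $j\ge m+2$.** Put $\rho=2^{j-m}$, so that (18) holds again. Take $g(\mathbf u)=\chi_2(u_2)$. Let the $p^{l'}_i$ be the coefficients of $D$ in (11), with $q=q_{j-1-m}$ and $q'=q_{j-m}$. They meet the conditions following (19), in all three directions, because $q,q'\in[12/7,4]$.

Then $\Sigma_1-\Sigma_0=\kappa2^{-\beta j}(E_1+E_2)$, where
$$
\begin{aligned}
E_1(\mathbf r,\mathbf r')&=\chi_2(r_2)\,D(\mathbf r-\mathbf r'),\\
E_2(\mathbf r,\mathbf r')&=\sum_{i,l',\mathbf u}p^{l'}_i\,\{\chi_2(u_2)-\chi_2(r_2)\}\,\psi^{l'}_{i,\mathbf u}(\mathbf r)\,\psi^{l'}_{i,\mathbf u}(\mathbf r').
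\end{aligned}
$$

*The term $E_2$.* Since $R\le2^j\le B$, only $O(2^jB)$ summands are non-zero on $\mathcal R\times\mathcal R$. The factor in braces has Lipschitz constant $O(1/B)$ in $\mathbf r$, and it is $O(2^j/B)$ within distance $O(2^j)$ of $\mathbf u$. By the product rule for differences, each summand equals $(2^j/B)\,xy^{\mathsf T}$ with $x$ and $y$ regular at scale $j$.

Any such $x$ has $\|x\|_*^2\lesssim2^{(\beta-2)j}$. This follows from (21) and Lemmas 1 and 2 if $\beta<2$, and from (22) if $\beta\ge2$. As $\|xy^{\mathsf T}\|_*=\|x\|_*\|y\|_*$, the triangle inequality gives
$$
\kappa2^{-\beta j}\|E_2\|_*\lesssim\kappa2^{-\beta j}\cdot2^jB\cdot\frac{2^j}B\cdot2^{(\beta-2)j}=\kappa\le c .
$$

*The term $E_1$.* By (1),
$$
H(\tau)=\sum_kG_{j-1-m}(k)\,\Phi_m(\tau-k2^m),
$$
and likewise for $H'$ with $G_{j-m}$. For $|\tau|<R\le2^m$ only the terms with $|k|\le M$ contribute. By Proposition 2(b), their coefficients are $O\{1/\Gamma(\rho)\}$. We claim that
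$$
\|E_1\|_*^2\lesssim R^{2\beta-4}\cdot RB\cdot R2^j\cdot\Gamma(\rho)^{-2}. \tag{23}
$$

For $\beta\ge2$ this follows from (22), because $E_1$ has $O(RB\cdot R2^j)$ non-zero entries, each of size $O\{1/\Gamma(\rho)\}$.

For $\beta<2$, let $D^\circ$ be $D$ with both expansions truncated to $|k|\le M$. Then
$$
|\hat D^\circ|\lesssim\Gamma(\rho)^{-1}\,\hat\Phi_m\otimes(\hat\Phi_{j-1}+\hat\Phi_j).
$$
Extend $E_1$ as $\vartheta(\mathbf r)D^\circ(\mathbf r-\mathbf r')$. Here $\vartheta(\mathbf r)=\tilde\chi(r_1/R)\chi_2(r_2)$, and $\tilde\chi\in C_c^\infty(\mathbb R)$ equals 1 on $[0,1]$. By Lemma 2,
$$
\frac1{f(\boldsymbol\omega)f(\boldsymbol\omega')}\lesssim R^{2\beta-4}\,(1+R|\boldsymbol\omega-\boldsymbol\omega'|)^2\,(1+R|\boldsymbol\omega'|)^{4-2\beta}.
$$
The sequence $\vartheta$ is bounded, has $O(RB)$ non-zero values, and has first differences $O(1/R)$. So $\int|\hat\vartheta|^2(1+R|\boldsymbol\omega|)^2\lesssim RB$.

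By (12) and Lemma 1, for every $i\ge0$,
$$
\int\hat\Phi_i^2\,(1+2^i|\omega|)^{4-2\beta}\lesssim2^i\int\hat\Phi_i\,(1+2^i|\omega|)^{2-2\beta}\lesssim2^i .
$$
Hence $\int|\hat D^\circ|^2(1+R|\boldsymbol\omega|)^{4-2\beta}\lesssim R2^j\,\Gamma(\rho)^{-2}$. Substituting these bounds in (21) proves (23).

Finally, (23) gives
$$
\kappa^24^{-\beta j}\|E_1\|_*^2\lesssim\kappa^2\,\frac B{2^j}\,\rho^{2-2\beta}\,\Gamma(\rho)^{-2}.
$$
If $B=2^j$, this is $O(c^2)$ because $\Gamma(\rho)\gtrsim\rho^2$. If $B=\varepsilon'T$, it is $O\{c^2(\varepsilon'/\varepsilon)^3\}=O(c^2)$ by (18). This proves (20) and completes the proof of Theorem 2. ∎
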